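# The last accepted proposals in Dynamic Rejection Sampling: a comparison with optimally tuned Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A posterior distribution is often given as $\pi(dy)=w(y)p(dy)$, where the prior $p$ is easy to simulate and the likelihood $w$, here scaled to have prior mean one, can be evaluated only up to a constant factor. Rejection Sampling turns proposals from $p$ into independent samples from $\pi$, but it needs an upper bound for the likelihood. The Metropolis-Hastings algorithm with independent proposals (MH/IP) needs no bound, but its samples are dependent.

Hegstad and Omre (n.d.) introduced Dynamic Rejection Sampling (DRS), in which the bound is replaced by the largest likelihood seen so far. They showed that, on a finite sample space, the accepted proposals are iid from $\pi$ once this running maximum has reached the true maximum. That may take very long, and on a continuous space it typically never happens.

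This article asks what is obtained without waiting. *If the algorithm is stopped after a fixed number of iterations, what is the joint distribution of the last $k$ accepted proposals?*

The sample space $\Omega$ is any standard Borel space. A blank symbol $\partial$, with $w(\partial)=0$ and no prior mass, is added to it. The algorithm is considered with a memory $x=(x_1,x_2,\ldots)$ of length $\ell\in\{1,2,\ldots,\infty\}$, listed with the newest entry first. Put $W(x)=\max_j w(x_j)$. The steps of the algorithm, termed DRS($\ell$), are:

Initiate

$$x^{(0)}\in\Omega^\ell\ \text{ with finitely many non-blank entries}$$

Iterate $n=1,2,\ldots$

$$
\begin{aligned}
&Y_n\sim p,\quad U_n\sim \mathrm{Uniform}(0,1),\quad\text{independently}\\
&x^{(n)}=\begin{cases}(Y_n,x^{(n-1)}_1,\ldots,x^{(n-1)}_{\ell-1}) & \text{if } U_nW(x^{(n-1)})<w(Y_n)\\ x^{(n-1)}&\text{otherwise.}\end{cases}
\end{aligned}
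$$

In the first case $Y_n$ is *accepted*. For $\ell=\infty$ no entry is dropped, and this is the algorithm of Hegstad and Omre. For $\ell=1$ it is the MH/IP algorithm. Only ratios of likelihood values are used. The start is called *empty* if all entries of $x^{(0)}$ are blank.

**Definition 1** *For an integer $1\le k\le\min\{n,\ell\}$, let $Z_{n,k}=(x^{(n)}_1,\ldots,x^{(n)}_k)$. Its error is the total variation distance*

$$d_{n,k}=\sup_C\left|\Pr\{Z_{n,k}\in C\}-\pi^k(C)\right|,$$

*where $\pi^k$ is the distribution of $k$ independent samples from $\pi$.*

Suppose that $w_*=\sup w$ is finite, and run Rejection Sampling with the constant $w_*$ on the same random numbers. It accepts $N_n$ of the first $n$ proposals. DRS($\infty$) accepts these and some extra ones, and removing the extra ones of course leaves an iid sample. The main result is that one may instead leave them where they are and remove the same number of accepted proposals *from the beginning of the run*. Given $N_n$, the last $N_n$ accepted proposals are exactly iid from $\pi$. For every start and every $\ell\ge k$, Theorem 1 gives

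$$d_{n,k}\le\Pr\{\mathrm{Bin}(n,1/w_*)<k\}.\tag{1}$$

The right side is the probability that Rejection Sampling, knowing $w_*$, has not yet produced $k$ samples. The time needed to find the maximum does not enter.

Theorem 2 extends (1) to unbounded likelihoods. Theorem 3 compares the algorithm with arbitrary rules that select $k$ of $n$ proposals without repetition. No such rule improves (1) in the worst case. Moreover, if any such rule has vanishing error along a sequence of problems with $k\to\infty$, then so has DRS($\ell$) with $\ell\ge k$, an empty start and $(1+o(1))n$ proposals.

Section 4 treats finite memory on a finite space. There DRS($\ell$) is a Markov chain with stationary distribution exactly $\pi^\ell$. It has the largest acceptance probabilities in a natural extension of the class of Hastings (1970), and apart from multiplicities it has the same eigenvalues as the MH/IP algorithm.

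The closest earlier work is of two kinds. Caffo, Booth and Davison (2002) studied the running maximum under the name empirical supremum rejection sampling, and obtained limit theorems by controlling the number of extra acceptances. The argument below does not require these to be few.

The second kind gives finite-sample results for a single output. For the MH/IP algorithm, Liu (1996) found the eigenvalues, Smith and Tierney (1996) the $n$-step transition probabilities, and Wang (2022) the exact worst-case distance $(1-1/w_*)^n$ on continuous spaces. Deligiannidis et al. (2024) treated unbounded likelihoods. Block and Polyanskiy (2023) studied the cost of selecting one approximate sample. Shin, Pang and Jun (2026) showed that selecting the proposal with the largest priority $w(Y_i)/U_i$ attains the minimax error $(1-1/w_*)^n$ without knowledge of $w_*$. They, and Kurennoy, Yarullin and Reid (2026), also identified its distribution with that of the MH/IP algorithm started from $p$. Ding et al. (2021) had shown, in the language of differential privacy, that this selection is equivalent to Rejection Sampling from a shuffled batch with the batch maximum as the bound.

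The priorities go back to Ohlsson (1998) and Duffield, Lund and Thorup (2007), and they are used here as well. By Lemma 1 below, storing them and returning the $k$ proposals of highest priority would also attain the right side of (1). That procedure excludes the extra acceptances whenever $N_n\ge k$. What is new is that the accept/reject chain attains the same bound although its output contains them. The reason is given in Lemma 2.

## 2 Rejection Sampling (RS) algorithm

This section collects known facts in the form needed later.

**Definition 2** *The priority of the proposal $Y_i$ is $V_i=w(Y_i)/U_i$. The RS algorithm with constant $v>0$ accepts $Y_i$ if $V_i>v$.*

For $v>0$ put

$$G(v)=\pi\{w<v\},\qquad \lambda(v)=\Pr\{V_i\le v\}=\int\Big(1-\frac{w}{v}\Big)_+dp .$$

Thus $\lambda(v)$ is the rejection probability. Since $\int w\,dp=1$,

$$\lambda(v)\ge(1-1/v)_+,\quad\text{with equality if } v\ge w_*.\tag{2}$$

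The next lemma is the one-proposal case of Proposition 1 in Shin et al. (2026).

**Lemma 1** *On $(0,\infty)$ the priority $V_i$ has density $G(v)v^{-2}$. Given $V_i=v>0$, the proposal $Y_i$ has distribution $\pi(\cdot\mid w<v)$.*

Proof. Given $Y_i=y$ with $w(y)>0$, the priority has density $w(y)v^{-2}$ on $v>w(y)$. Hence on $v>0$ the joint distribution of $(Y_i,V_i)$ is $\pi(dy)\mathbf 1\{w(y)<v\}v^{-2}dv$. □

Define

$$b_{n,k}(v)=\Pr\big\{\mathrm{Bin}(n,\min\{1,1/v\})<k\big\},$$

which is non-decreasing in $v$. If $\beta$ is the $k$th smallest of $n$ independent uniform variables, then

$$1-b_{n,k}(v)=\Pr\{\beta\le 1/v\}=k\binom nk\int_0^{\min\{1,1/v\}}s^{k-1}(1-s)^{n-k}ds.\tag{3}$$

For $v\ge1$ and $0<\eta<1$, the Chernoff bound gives

$$b_{n,k}(v)\le\exp\Big(-\frac{\eta^2n}{2v}\Big)\quad\text{whenever } k\le(1-\eta)\frac nv.\tag{4}$$

## 3 Dynamic Rejection Sampling (DRS) algorithm

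In terms of priorities, DRS($\ell$) accepts $Y_i$ exactly when all entries of the memory lie in the set $\{w<V_i\}$. By Lemma 1, given $V_i$, the proposal is a sample from $\pi$ restricted to *the same set*. Furthermore, any two such sets are ordered by inclusion. These two properties are all that is needed.

**Lemma 2** *Let $\nu$ be a probability measure on a measurable space $E$, and let $k\le\ell$. Let $B_1,\ldots,B_n$ be sets of positive $\nu$-measure such that of any two, one contains the other. Assume that $B_i=E$ for at least $k$ indices $i$. Let $Y_1,\ldots,Y_n$ be independent with $Y_i\sim\nu(\cdot\mid B_i)$.*

*Start from any fixed memory in $E^\ell$. At step $i$, if all entries of the memory lie in $B_i$, insert $Y_i$ as the newest entry, dropping the oldest when $\ell<\infty$. Otherwise leave the memory unchanged. Then the vector $Z$ of the $k$ newest entries after step $n$ has distribution $\nu^k$.*

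Proof. The proof is by induction on the number $r$ of distinct sets other than $E$ among the $B_i$. If $r=0$, then $Z=(Y_n,\ldots,Y_{n-k+1})$ and the claim holds.

Let $r\ge1$, and let $B$ be the smallest of the sets. The idea is to collapse $B$ to one point and afterwards to restore it.

(Collapsing $B$)
Let $E'$ be the disjoint union of $E\setminus B$ and a point $*$. Let $\phi:E\to E'$ send $B$ to $*$ and fix all other points. Write $\nu'$ for the image of $\nu$, and put $B_i'=\phi(B_i)$ and $Y_i'=\phi(Y_i)$.

Since $B\subseteq B_i$, one has $\phi^{-1}(B_i')=B_i$. Hence $Y_i'\sim\nu'(\cdot\mid B_i')$, and a memory has all its entries in $B_i$ if and only if its image has all its entries in $B'_i$. The images of the memories therefore follow the same recursion on $E'$, with the same insertion decisions.

Consider a step with $B_i=B$. An insertion occurs only if the image memory is $(*,*,\ldots)$, and the inserted value is then $*$. Such a step never changes the image memory, so all these steps can be deleted from the recursion on $E'$. The remaining steps involve $r-1$ distinct sets other than $E'$, and at least $k$ of them have $B'_i=E'$. By induction,

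$$(\phi(Z_1),\ldots,\phi(Z_k))\sim(\nu')^k.\tag{5}$$

(Restoring $B$)
Define a kernel $R$ from $E'$ to $E$ by $R(*,\cdot)=\nu(\cdot\mid B)$ and $R(y,\cdot)=\delta_y$ for $y\ne*$. Then $\nu'R=\nu$. Given $Y'=(Y_1',\ldots,Y_n')$, the $Y_i$ are independent with distributions $R(Y_i',\cdot)$. The kernel is the same for every $i$ because $B\subseteq B_i$.

All insertion decisions of the original recursion are functions of $Y'$. There are at least $k$ insertions, since every step with $B_i=E$ makes one. Hence $Z=(Y_{I_1},\ldots,Y_{I_k})$, with distinct indices $I_j$ determined by $Y'$. The conditional distribution of $Z$ given $Y'$ is thus the product of the measures $R(\phi(Z_j),\cdot)$. By (5), $Z$ has distribution $(\nu'R)^k=\nu^k$. □

For bounded likelihoods this answers the question in the introduction.

**Theorem 1** *Assume $w_*=\sup w<\infty$, and let $N_n=\#\{i\le n:V_i>w_*\}$ be the number of acceptances in the RS algorithm with constant $w_*$. Consider DRS($\ell$) from any fixed start.*

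*(a) Given $V_1,\ldots,V_n$, the last $\min\{N_n,\ell\}$ accepted proposals are iid from $\pi$.*

*(b) For $k\le\min\{n,\ell\}$ and every measurable $C$,*

$$\Pr\{Z_{n,k}\in C\}\ge\big(1-b_{n,k}(w_*)\big)\,\pi^k(C).$$

*In particular, $d_{n,k}\le b_{n,k}(w_*)$.*

*(c) If $w(y_*)=w_*$ and the $k$ newest entries of $x^{(0)}$ all equal $y_*$, then*

$$d_{n,k}\ge(1-\pi\{y_*\})\,b_{n,k}(w_*).$$

Proof. Condition on the priorities. Steps with $V_i=0$ are rejections and can be deleted. For the other steps put $B_i=\{w<V_i\}$. By Lemma 1 these sets almost surely have positive $\pi$-measure, and the proposals are independent with distributions $\pi(\cdot\mid B_i)$. If $V_i>w_*$, then $B_i=\Omega$. Lemma 2 with $\nu=\pi$ gives (a).

By (2), $N_n\sim\mathrm{Bin}(n,1/w_*)$. Restricting to the event $\{N_n\ge k\}$ gives (b).

In (c), the memory contains $y_*$ as long as fewer than $k$ proposals have been accepted. During this period the decisions are those of the RS algorithm. On $\{N_n<k\}$ the $k$th entry of $x^{(n)}$ is therefore $y_*$, while given $\{N_n\ge k\}$ it has distribution $\pi$. Consequently

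$$\Pr\{x^{(n)}_k=y_*\}-\pi\{y_*\}=(1-\pi\{y_*\})\,b_{n,k}(w_*).\tag{6}$$

□

The bound in (b) is thus attained if the likelihood has a maximum point which is not an atom of $\pi$.

It matters that the number of iterations is fixed, rather than the number of acceptances. As an example, take two states with $p_1=1/k$ and $w_1=2w_2$, so that $w_1<2$ and $\pi_2=(k-1)/(k+1)$. Run DRS($\infty$) from an empty start. After $3k$ iterations the running maximum is still wrong with probability $p_2^{3k}\to e^{-3}$. Nevertheless $d_{3k,k}\le e^{-k/12}$, by Theorem 1 and (4).

Suppose instead that the first $2k$ accepted proposals are discarded as a burn-in. Every proposal is accepted until state 1 appears, and the later accepted proposals are iid from $\pi$. The next $k$ accepted proposals therefore all equal 2 with probability $p_2^{3k}+(1-p_2^{2k})\pi_2^k$. This exceeds $\pi_2^k$ by an amount tending to $e^{-3}-e^{-4}$, so the error does not vanish.

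When the likelihood is unbounded, the role of $w_*$ is taken over by the largest likelihood among the initial memory and the sample to be produced.

**Theorem 2** *Let $w$ be bounded or not, and let $k\le\min\{n,\ell\}$. For $z\in\Omega^k$ put $M(z)=\max\{W(x^{(0)}),w(z_1),\ldots,w(z_k)\}$. Then for every measurable $C$,*

$$\Pr\{Z_{n,k}\in C\}\ge\int_C\big(1-b_{n,k}(M(z))\big)\,\pi^k(dz).$$

*In particular $d_{n,k}\le\int b_{n,k}(M(z))\,\pi^k(dz)$, which tends to zero as $n\to\infty$ for every fixed $k$ and every start.*

Proof. Let $T$ be the $k$th largest of $V=(V_1,\ldots,V_n)$. Condition on $V$, and suppose that $T>W(x^{(0)})$. The positive priorities are almost surely distinct, so $J=\{i:V_i\ge T\}$ has $k$ elements. Let $A$ be the event that $w(Y_i)<T$ for all $i\in J$. By Lemma 1,

$$\Pr\{A\mid V\}=\prod_{i\in J}\frac{G(T)}{G(V_i)}.$$

Delete the steps with $V_i=0$. Given $V$ and $A$, the remaining proposals are independent with distributions $\pi(\cdot\mid B_i)$, where $B_i=\{w<\min\{V_i,T\}\}$. These proposals and the initial entries all lie in $E=\{w<T\}$. A memory with entries in $E$ has them all in $\{w<V_i\}$ if and only if it has them all in $B_i$. Finally, $B_i=E$ for $i\in J$.

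Lemma 2 now shows that, given $V$ and $A$, the vector $Z_{n,k}$ has distribution $\pi(\cdot\mid E)^k$. Since $\pi(E)=G(T)$,

$$\Pr\{Z_{n,k}\in C\mid V\}\ge\int_C\frac{\mathbf 1\{T>M(z)\}}{\prod_{i\in J}G(V_i)}\,\pi^k(dz).$$

This also holds when $T\le W(x^{(0)})$, the integrand then being read as zero.

It remains to take the expectation of the integrand. For $\pi^k$-almost every $z$ one has $M(z)>0$, and $G(t)>0$ for all $t>M(z)$. There are $k\binom nk$ choices of the set $J$ together with the index at which $T$ is attained. The factors $G(V_i)$ cancel against the densities in Lemma 1. Hence the expectation is

$$
k\binom nk\int_{M(z)}^\infty\Big(\int_t^\infty\frac{dv}{v^2}\Big)^{k-1}\lambda(t)^{n-k}\frac{dt}{t^2}
=k\binom nk\int_0^{1/M(z)}s^{k-1}\lambda(1/s)^{n-k}ds .
$$

By (2) and (3) this is at least $1-b_{n,k}(M(z))$. The bound on $d_{n,k}$ follows, and it tends to zero by dominated convergence. □

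For $k=1$, the last integral is the one appearing in the formula of Smith and Tierney (1996).

**Corollary 1** *Let the start be empty and $k\le\min\{n,\ell\}$. For all $v>0$ and $r>0$,*

$$d_{n,k}\le k\,\pi\{w>v\}+b_{n,k}(v),\tag{7}$$

$$d_{n,k}\le k\Big(\frac{k+r}{n+1}\Big)^r\int w^r\,d\pi.\tag{8}$$

Proof. For (7), split the integral in Theorem 2 according to whether $M(z)>v$. For (8), equation (3) and Markov's inequality give $b_{n,k}(M)\le M^rE\{\beta^r\}$, and $\int M^r d\pi^k\le k\int w^rd\pi$. With $s=\lceil r\rceil$,

$$E\{\beta^r\}\le\big(E\{\beta^s\}\big)^{r/s}=\Big(\prod_{j=0}^{s-1}\frac{k+j}{n+1+j}\Big)^{r/s}\le\Big(\frac{k+r}{n+1}\Big)^r.\qquad\square$$

The algorithm can now be compared with all other ways of choosing a sample among the proposals.

**Definition 3** *For $k\le n$, an $(n,k)$ selection rule observes $Y_1,\ldots,Y_n$ and returns a vector of length $k$. Each entry is a blank or one of the proposals, and no index is used twice. The rule may be randomized and may depend on $p$ and $\pi$ in any way. Its error is the total variation distance between the distribution of its output and $\pi^k$.*

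With an empty start, $Z_{n,k}$ is the output of such a rule.

**Theorem 3** *Consider DRS($\ell$) with $\ell\ge k$ and an empty start.*

*(a) Let $c\ge1$. The smallest worst-case error of an $(n,k)$ selection rule, over all sample spaces and all pairs $p,\pi$ with $w\le c$, is $b_{n,k}(c)$. The algorithm attains this for all $c$ simultaneously.*

*(b) Let $p$ and $\pi=wp$ be arbitrary, and let $0<\eta<1$. If some $(n,k)$ selection rule has error $\varepsilon<\eta^2/2$, then*

$$d_{n',k}\le\frac{2\varepsilon}{\eta}+e^{-\eta^2k/2}\quad\text{for all } n'\ge\frac{n}{(1-\eta)^2}.$$

Proof.
(Proof of (a))
The upper bound is Theorem 1. The lower bound uses the same example as Shin et al. (2026) use for $k=1$. Let $w=c$ on a set $B$ with $p(B)=1/c$, and $w=0$ elsewhere. Then $\pi^k(B^k)=1$, while the output can lie in $B^k$ only if at least $k$ proposals fall in $B$. The error of every rule is therefore at least $b_{n,k}(c)$.

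(Proof of (b))
Put $v=n/((1-\eta)k)>1$ and $q=\pi\{w>v\}$, and note that $p\{w>v\}\le q/v$. It is first shown that $kq\le2\varepsilon/\eta$, and for this one may assume $q>0$. Let $t=\min\{kq,\eta\}$ and $\theta=t/(kq)\le 1$. Define

$$f(z)=1-\prod_{j=1}^k\big(1-\theta\,\mathbf 1\{w(z_j)>v\}\big),$$

a function with values in $[0,1]$. Under $\pi^k$ its mean is $1-(1-t/k)^k\ge t-t^2/2$.

At the output of the selection rule, $f$ is at most $\theta\,\#\{i\le n:w(Y_i)>v\}$, because no index is used twice. Its mean there is at most $\theta nq/v=(1-\eta)t$. Hence

$$\varepsilon\ge\eta t-t^2/2\ge\eta t/2 .$$

The assumption $\varepsilon<\eta^2/2$ excludes $t=\eta$, so $kq=t\le2\varepsilon/\eta$.

Finally $k\le(1-\eta)n'/v$, so (4) gives $b_{n',k}(v)\le e^{-\eta^2k/2}$. The claim follows from (7). □

Along a sequence of problems with $k\to\infty$ and $\varepsilon\to0$, one may take $\eta=\max\{\varepsilon,1/k\}^{1/3}$ in (b). The algorithm then has vanishing error with $(1+o(1))n$ proposals. In this regime, full knowledge of $\pi$ and the freedom to inspect all proposals before choosing save nothing to first order.

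## 4 Dynamic Rejection Sampling algorithm with finite memory

In this section $\ell<\infty$ and $\Omega=\{1,\ldots,m\}$, without the blank. All $p_i$ and $\pi_i$ are positive, and the states are numbered so that $w_1\ge\cdots\ge w_m$. Let $K_\ell$ be the transition matrix of the memory on $\Omega^\ell$.

By Theorem 1 with $k=\ell$, the chain converges to $\pi^\ell$ from every start. It is therefore irreducible and aperiodic, unlike the chain that never forgets its maximum. Its acceptance rule is singled out by the following theorem.

**Theorem 4** *Let $\alpha:(0,\infty)^{\ell+1}\to[0,1]$ be unchanged when all its arguments are multiplied by the same positive constant. Modify DRS($\ell$) so that, at memory $x$, the proposal $y$ is accepted with probability $\alpha(w_y,w_{x_1},\ldots,w_{x_\ell})$.*

*Then $\pi^\ell$ is stationary for all finite $\Omega$ and all positive $p,\pi$ if and only if*

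$$\psi(v_0,\ldots,v_\ell)=\alpha(v_0,\ldots,v_\ell)/v_0$$

*is invariant under cyclic permutation of its arguments. Every such rule satisfies*

$$\alpha(v_0,\ldots,v_\ell)\le\frac{v_0}{\max\{v_0,\ldots,v_\ell\}},$$

*and equality holds for DRS($\ell$).*

Proof. Write $w_x=(w_{x_1},\ldots,w_{x_\ell})$. Under $\pi^\ell$, the probability of being at $x$ and accepting a proposal is $\pi^\ell(x)\sum_y\pi_y\psi(w_y,w_x)$. An acceptance leads to $x$ when the memory is $(x_2,\ldots,x_\ell,y)$ for some $y$ and the proposal is $x_1$. This has probability $\pi^\ell(x)\sum_y\pi_y\psi(w_x,w_y)$. Stationarity is thus equivalent to

$$\sum_y\pi_y\big[\psi(w_y,w_x)-\psi(w_x,w_y)\big]=0\quad\text{for all }x,\tag{9}$$

and cyclic invariance is sufficient.

For necessity, fix $v_0,\ldots,v_\ell$. Take states $0,\ldots,\ell$, any positive $\pi$, and $p_i\propto\pi_i/v_i$. Then $w_i\propto v_i$. Since $\psi$ is homogeneous, (9) holds with $v_i$ in place of $w_i$. Take $x=(1,\ldots,\ell)$ and let $\pi_0\to1$. This gives $\psi(v_0,v_1,\ldots,v_\ell)=\psi(v_1,\ldots,v_\ell,v_0)$.

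Lastly, $\alpha\le1$ gives $\psi\le1/v_0$, and cyclic invariance then gives $\psi\le1/v_j$ for every $j$. For DRS($\ell$), $\psi=1/\max_jv_j$. □

For $\ell=1$, cyclic invariance is the symmetry condition of Hastings (1970), and the inequality is the maximality of the Metropolis rule used by Peskun (1973).

Put $\lambda_i=\lambda(w_i)$, so that $1-1/w_1=\lambda_1\ge\cdots\ge\lambda_m=0$. Liu (1996) showed that the MH/IP matrix $K_1$ has the eigenvalues $1,\lambda_1,\ldots,\lambda_{m-1}$. His eigenvectors, after scaling, form an orthonormal basis $1,f_1,\ldots,f_{m-1}$ of $L^2(\pi)$ in which $f_i(y)$ vanishes for $y<i$ and is constant for $y>i$. The memory adds no new eigenvalues:

**Theorem 5** *For every finite $\ell$,*

$$\det(zI-K_\ell)=(z-1)\prod_{i=1}^{m-1}(z-\lambda_i)^{(m-i+1)^\ell-(m-i)^\ell}.$$

Proof. Let $Q_v$ be the transition matrix given that the priority equals $v$. For $n\ge1$ one has $K_\ell^n=E\{P\}$ with $P=Q_{V_1}\cdots Q_{V_n}$. Fix the priorities and let $B=\{w<\max_iV_i\}$, which is not empty.

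A memory outside $B^\ell$ rejects all $n$ proposals, so it contributes 1 to the trace of $P$. The set $B^\ell$ is closed under $P$. Apply Lemma 2 with $E=B$, $\nu=\pi(\cdot\mid B)$ and $k=\ell$ to the sequence of priorities repeated $\ell$ times. It shows that the restriction of $P^\ell$ to $B^\ell$ has identical rows. The restriction of $P$ is therefore a stochastic matrix with eigenvalues $1,0,\ldots,0$, and its trace is 1. Hence

$$\operatorname{tr}P=1+\#\{x:W(x)\ge\max_iV_i\}.$$

Taking expectations,

$$\operatorname{tr}K_\ell^n=1+\sum_{x\in\Omega^\ell}\lambda(W(x))^n .$$

There are $(m-i+1)^\ell-(m-i)^\ell$ memories whose smallest entry is $i$, and each contributes $\lambda_i^n$. The single memory with $i=m$ contributes zero. Since the traces of the powers of a matrix determine its characteristic polynomial, the result follows. □

The longer time needed to renew a long memory is thus not visible in the spectral gap. If $w_1>1$, the expression (6) with $k=\ell$ is $\lambda_1^n$ times a polynomial in $n$ of degree $\ell-1$. For $\ell\ge2$ the matrix $K_\ell$ is then not diagonalizable, and in particular the chain is not reversible.

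Hegstad and Omre also considered the chain, termed McMC/RS, which holds each value accepted by the RS algorithm until the next acceptance. They showed that its time averages have at least the variance of those of the MH/IP algorithm. The memory length interpolates monotonically between the two.

**Theorem 6** *Start DRS($\ell$) from $\pi^\ell$, and let $X_n=x^{(n)}_1$ be the current state. Let $h=\mu+\sum_{i=1}^{m-1}a_if_i$. Let $\Lambda_\ell=\max\{\lambda_{\xi_2},\ldots,\lambda_{\xi_\ell}\}$ with the $\xi_j$ iid from $\pi$, and put $\Lambda_1=0$. Then for $n\ge1$,*

$$\operatorname{Cov}\{h(X_0),h(X_n)\}=\sum_{i=1}^{m-1}a_i^2\,E\big\{\max\{\lambda_i,\Lambda_\ell\}^n\big\}.$$

*For every $n$, the variance of $n^{-1}\sum_{j=1}^nh(X_j)$ is non-decreasing in $\ell$. It equals the MH/IP variance for $\ell=1$, and as $\ell\to\infty$ it tends to the variance for the McMC/RS algorithm with constant $w_1$.*

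Proof. Fix $i$, let $F_0(x)=f_i(x_1)$, and put

$$F_n(x)=f_i(x_1)\max\{\lambda_i,\lambda_{x_1},\ldots,\lambda_{x_\ell}\}^n.$$

It is first shown that $K_\ell F_n=F_{n+1}$.

Suppose that some entry of $x$ is at most $i$. A state $y\ge i$ is then proposed and accepted with probability $\pi_y/W(x)$. The resulting value of $F_n$ is $f_i(y)$ times a factor not depending on $y$. An accepted $y<i$ gives the value zero. Since $\sum_y\pi_yf_i(y)=0$, the acceptances contribute nothing. The rejection probability is $\max_j\lambda_{x_j}\ge\lambda_i$, so $K_\ell F_n(x)=F_{n+1}(x)$.

Suppose next that all entries of $x$ exceed $i$. Both before and after the step, $F_n$ is $\lambda_i^n$ times the value of $f_i$ at the newest entry. Proposals $y\le i$ are always accepted, and the other proposals leave this value unchanged whether accepted or not. The same holds for the MH/IP algorithm at $x_1$. Hence $K_\ell F_n(x)=\lambda_i^nK_1f_i(x_1)=F_{n+1}(x)$.

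It follows that $E\{f_i(X_n)\mid x^{(0)}=x\}=F_n(x)$. The term $\lambda_{x_1}$ can be left out of the maximum, since $\lambda_{x_1}\le\lambda_i$ wherever $f_i(x_1)\ne0$. Independence of the entries under $\pi^\ell$ and orthonormality of the $f_i$ now give the covariance.

As $\ell$ grows, $\Lambda_\ell$ increases to $\lambda_1$ almost surely. Each covariance therefore increases to $\lambda_1^n\sum_ia_i^2$. This is the McMC/RS covariance, because that chain holds with probability $\lambda_1$ and otherwise draws afresh from $\pi$. □

## 5 Closing remarks

For a bounded likelihood, Dynamic Rejection Sampling does not have to find the maximum before it delivers independent samples. At a fixed iteration, its last $k$ accepted proposals are exactly iid from the posterior, given the event that optimally tuned Rejection Sampling would have produced $k$ samples. A memory of length $k$ is enough for this. A longer memory allows a larger independent sample, while on a finite space it cannot improve the stationary time average of the current state.

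Three restrictions should be kept in mind. The proposals are independent with a fixed distribution, so that all acceptance sets are level sets of one function and hence nested. The sample is read at a fixed iteration, and the example in Section 3 shows that it cannot in general be read after a fixed number of acceptances. Finally, the error bounds depend on $w_*$ or on the tail of the likelihood. The algorithm achieves them without knowing these quantities, but it does not certify from its own output that a given $n$ is large enough.

## References

Block, A. and Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

Caffo, B. S., J. G. Booth, and A. C. Davison (2002). Empirical supremum rejection sampling. *Biometrika 89*(4), pp. 745–754.

Deligiannidis, G., P. E. Jacob, E. M. Khribch, and G. Wang (2024). On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514.

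Ding, Z., D. Kifer, S. M. Saghaian N. E., T. Steinke, Y. Wang, Y. Xiao, and D. Zhang (2021). The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260.

Duffield, N., C. Lund, and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM 54*(6), Article 32.

Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. *Biometrika 57*(1), pp. 97–109.

Hegstad, B. K. and H. Omre (n.d.). A comparison of Rejection Sampling and Metropolis-Hastings algorithm. Department of Mathematical Sciences, Norwegian University of Science and Technology.

Kurennoy, A., R. Yarullin, and F. Reid (2026). Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Liu, J. S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing 6*, pp. 113–119.

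Ohlsson, E. (1998). Sequential Poisson sampling. *Journal of Official Statistics 14*(2), pp. 149–162.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika 60*(3), pp. 607–612.

Shin, S., J. Pang, and K.-S. Jun (2026). Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639.

Smith, R. L. and L. Tierney (1996). Exact transition probabilities for the independence Metropolis sampler. Preprint.

Wang, G. (2022). Exact convergence analysis of the independent Metropolis-Hastings algorithms. *Bernoulli 28*(3), pp. 2012–2033.
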